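# Resolvent Complexity of Nonlinear $P_*(\tau)$-Complementarity Problems: A Doubly Logarithmic Upper Bound and a Square-Root Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Han showed that the gap of a nonlinear $P_*(\tau)$-complementarity problem can be reduced by the factor $\varepsilon$, with no scaled Lipschitz condition, by solving $O[n(\tau+2)\log(1/\varepsilon)]$ diagonally scaled resolvent equations. We ask how many such equations are needed. Given $\tau$ and a starting point in a wide neighborhood of the central path, we show that $(n(1+\tau))^{3/2}\log\log(1/\varepsilon)$ exactly solved equations suffice for every continuous $P_*(\tau)$-mapping on $R^n$, up to factors logarithmic in $n$ and $\tau$. This bound is global and needs neither differentiability nor nondegeneracy. It counts equations only; the method spends exponential time in choosing them. We also prove that, for large $n$ and for $\varepsilon$ below an absolute constant, every randomized algorithm needs $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ equations, even for smooth strongly monotone mappings. For fixed $\tau$ and $\log(1/\varepsilon)\le\sqrt n$, a short-step method attains this lower bound up to a constant factor.

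**Key Words.** Nonlinear $P_*$-complementarity problems, interior-point algorithms, resolvents, query complexity, lower bounds.

## 1. Introduction

Let $F:R^n\to R^n$ be continuous. The complementarity problem (CP) asks for a pair $(x,u)$ with

$$u=F(x),\qquad (x,u)\ge0,\qquad x^Tu=0 .$$

For monotone linear CPs, interior-point methods reduce the gap $x^Tu$ of a well-centered feasible pair by the factor $\varepsilon$ in $O[\sqrt n\log(1/\varepsilon)]$ iterations. Kojima et al. (Ref. 2) carried this theory over to $P_*$-matrices. For nonlinear $P_*$-problems, the analyses of Newton-type methods (Refs. 1, 3–5) rest on a scaled Lipschitz condition or a similar smoothness hypothesis.

Zhao and Han (Ref. 1, Section 4) found that this hypothesis can be dropped if every iteration solves a nonlinear equation

$$Dx+F(x)=b, \tag{1}$$

where $D$ is a positive diagonal matrix. Their theorem treats one such equation as a unit of work and bounds the number of units by $O[n(\tau+2)\log(1/\varepsilon)]$. Solving (1) means evaluating a resolvent of $F$ in a diagonal metric. This is also the basic operation of variable-metric splitting methods, whose relation to interior-point methods is discussed in Ref. 6.

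We study the least number of equations (1) that any algorithm needs when it may choose $D$ and $b$ freely. An affine $F$ is determined by $n+1$ such equations. A nonlinear $F$ can behave differently at every scale, so one might expect each further digit of accuracy to cost further equations. We show that this is true for the first $\sqrt n$ digits and false eventually. For a starting point in a fixed wide neighborhood of the central path, the results are as follows.

(a) For every continuous $P_*(\tau)$-mapping, the number of equations needed is

$$O\big[(n(1+\tau))^{3/2}\,\log(n(2+\tau))\,\log\log(4n(1+\tau)/\varepsilon)\big]$$

(Theorem 4.1). No other property of $F$ enters the bound. The equations are solved exactly, and the computation between them, which is exponential in $n$, is not counted. The method returns a nearly central point. For deterministic algorithms with this output, the factor $\log\log(1/\varepsilon)$ is necessary (Proposition 4.1).

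(b) For large $n$ and for $\varepsilon$ below an absolute constant, every randomized algorithm needs $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ equations (Theorem 5.1). This holds for smooth strongly monotone mappings, even if all derivatives of $F$ are supplied with each answer.

(c) For fixed $\tau$, the bound in (b) is sharp up to a constant factor when $\log(1/\varepsilon)\le\sqrt n$ (Corollary 5.1).

To our knowledge, all earlier global bounds for this class of problems are at least linear in $\log(1/\varepsilon)$. Quadratic convergence theorems such as those of Refs. 5 and 7 are local, and they require smoothness and regularity of the solution. The proof of (a) works with logarithms of the variables, as in Refs. 8 and 9. It uses the halving idea of Chen, Li, and Yannakakis (Ref. 10), who found fixed points of contractions in the infinity norm with polynomially many queries. A $P_*$-mapping does not come with such a contraction. Our main step (Lemma 4.3) shows that a short sequence of equations moves an arbitrary scaling closer, in the infinity norm, to the unknown scaling of the desired central point.

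The iteration lower bounds of Refs. 8, 11, and 12 concern interior-point methods of specified forms. The lower bounds for proximal oracles in Refs. 13 and 14 do not let the algorithm rescale individual coordinates. On the other hand, the square root in (b) can be replaced by a cube root for quadratic problems with M-matrices (Ref. 15). Our hard instances use the classical idea of a chain which must be uncovered link by link (Refs. 13, 16). The difficulty is to keep the chain hidden under every diagonal scaling and every right-hand side.

Products, quotients, and functions of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $e_j$ for the unit vectors, $a^+=\max\{a,0\}$, and $b_\Phi$ for the subvector of $b$ indexed by $\Phi$. Auxiliary symbols are local to the section in which they are defined.

## 2. Problem Statement

For two points $(x,u)$ and $(x',u')$ on the graph of $F$, put $\Delta x=x-x'$ and $\Delta u=u-u'$.

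**Definition 2.1.** See Ref. 1. The mapping $F$ is a $P_*(\tau)$-mapping, $\tau\ge0$, if any two points on its graph satisfy

$$\Delta x^T\Delta u\ge-\tau\sum_i(\Delta x_i\Delta u_i)^+ . \tag{2}$$

Monotone mappings satisfy (2) for every $\tau\ge 0$. The following conditions are assumed in Sections 2–4.

**Condition 2.1.** $F$ is a continuous $P_*(\tau)$-mapping on $R^n$, and $\tau$ is known. We put $K=(1+\tau)^{1/2}$.

**Condition 2.2.** A pair $(x^0,u^0)>0$ is given with $u^0=F(x^0)$, $(x^0)^Tu^0=n$, and $x^0u^0\ge\beta e$, where $0<\beta\le1$.

This is the wide neighborhood $\mathcal N^-_\infty(\beta)$ of Ref. 1, after $F$ has been divided by the initial average gap. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point $x\ge0$ with $F(x)\ge0$ and $x^TF(x)\le n\varepsilon$.

A vector $d\in R^n$ is called a *scaling*. The coordinates of $(x,u)$ in the scaling $d$ are

$$p=[\exp(-d)x+\exp(d)u]/2,\qquad q=[\exp(-d)x-\exp(d)u]/2. \tag{3}$$

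Thus $x=\exp(d)(p+q)$ and $u=\exp(-d)(p-q)$. For $d=0$, these are Minty's coordinates (Ref. 17).

**Definition 2.2.** A *query* is a pair $(d,t)\in R^n\times R^n$. Its *answer* is the point on the graph with $p=t$ in the scaling $d$, that is, the solution of

$$\exp(-d)x+\exp(d)F(x)=2t. \tag{4}$$

An algorithm learns about $F$ only through its queries, and we count only the queries. Equations (1) and (4) are equivalent. Equation (29) of Ref. 1 is of this type, with $d=\frac12\log(x^k/u^k)$.

Part (ii) of the next lemma restates an estimate from Lemma 4.1 of Ref. 1.

**Lemma 2.1.**

(i) If two points on the graph satisfy $\Delta x_i\Delta u_i\le a_i-b_i$ with $a_i,b_i\ge0$ for all $i$, then $\sum b_i\le K^2\sum a_i$.

(ii) In every scaling, two points on the graph satisfy $\|\Delta q\|\le K\|\Delta p\|$.

(iii) Every query has exactly one answer.

**Proof.** Since $(\Delta x_i\Delta u_i)^+\le a_i$, inequality (2) gives $0\le\sum(a_i-b_i)+\tau\sum a_i$, which is (i). Part (ii) follows from (i), because $\Delta x_i\Delta u_i=\Delta p_i^2-\Delta q_i^2$.

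By (ii), $\|\exp(-d)\Delta x\|\le(1+K)\|\Delta p\|$. The continuous map $x\mapsto p$ is therefore injective and has a closed image. The image is also open, by invariance of domain. This proves (iii). $\square$

## 3. Short-Step Algorithm and Its Complexity

This section adapts the target-following method of Ref. 18 to equation (4). The adaptation is routine. We need it to match the lower bound of Section 5 and to produce the central point used in Section 4.

**Algorithm 3.1:**

Step 0. Put $\theta=(\beta/n)^{1/2}/(6K^2)$, $(x,u):=(x^0,u^0)$, and $t:=(x^0u^0)^{1/2}$.

Step 1. If $x^Tu\le n\varepsilon$, stop.

Step 2. Put $t:=(1-\theta)t$. Replace $(x,u)$ by the answer to the query $(\frac12\log(x/u),t)$, and go to Step 1.

**Lemma 3.1.** Let $(x,u)>0$ lie on the graph, and put $v=(xu)^{1/2}$. Let $t>0$ and $m=\min_it_i$, and suppose that $\|t-v\|\le m/(2K^2)$. Then the answer $(x',u')$ to the query $(\frac12\log(x/u),t)$ is positive, and $v'=(x'u')^{1/2}$ satisfies

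$$v'\le t,\qquad \|t-v'\|\le\|t-v\|/2.$$

**Proof.** In this scaling, $(x,u)$ has coordinates $(v,0)$. By Lemma 2.1(ii), the answer has coordinates $(t,q)$ with $\|q\|\le K\|t-v\|\le m/2$. Hence it is positive, and $v'=(t^2-q^2)^{1/2}$. Since $0\le t_i-v_i'\le q_i^2/m$, we get

$$\|t-v'\|\le K^2\|t-v\|^2/m\le\|t-v\|/2. \qquad\square$$

**Theorem 3.1.** Algorithm 3.1 finds an $\varepsilon$-solution with at most $\lceil3(1+\tau)(n/\beta)^{1/2}\log(1/\varepsilon)\rceil$ queries.

**Proof.** We show by induction that $\|t-v\|\le m/(4K^2)$ at Step 1. Initially $t=v$. Condition 2.2 gives $\|t\|\le m(n/\beta)^{1/2}$ throughout. Since $\theta\le1/6$,

$$\|(1-\theta)t-v\|\le m/(4K^2)+m/(6K^2)\le(1-\theta)m/(2K^2),$$

and Lemma 3.1 completes the induction. After $k$ queries we have $x^Tu\le\|t\|^2\le n\exp(-2\theta k)$. $\square$

**Lemma 3.2.** There is a scaling $d^*$ such that

$$(x^*,u^*)=\sqrt\varepsilon\,(\exp(d^*),\exp(-d^*))$$

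lies on the graph. With $d^0=\frac12\log(x^0/u^0)$, we have

$$\|d^*-d^0\|_\infty\le R_0:=\log\big(2K^2n/\sqrt{\beta\varepsilon}\big).$$

**Proof.** Apply Lemma 3.1 repeatedly, moving $t$ in sufficiently small steps along the segment from $(x^0u^0)^{1/2}$ to $\sqrt\varepsilon e$, and then keeping it fixed. Once $t$ is fixed, $t-v$ and $q$ tend to zero geometrically. So the ratios $x'/x=(t+q)/v$ and $u'/u=(t-q)/v$ tend to $e$ geometrically. The iterates therefore converge to a positive point on the graph with $x^*u^*=\varepsilon e$.

Lemma 2.1(i), applied to this point and $(x^0,u^0)$, gives

$$\sum_i(x_i^*u_i^0+x_i^0u_i^*)\le K^2(n+n\varepsilon)\le2K^2n .$$

The $i$th term on the left is at least $\sqrt{\beta\varepsilon}\exp|d_i^*-d_i^0|$. $\square$

## 4. Algorithm with Doubly Logarithmic Query Complexity

We now search for $d^*$ directly. By Lemma 3.2, locating it to unit accuracy amounts to finding about $n\log R_0$ bits. We show that one bit can be obtained with a number of queries which does not depend on $\varepsilon$.

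For a scaling $d$ and a scalar $s>0$, define $q=q(d,s)$ by writing the answer to the query $(d,se)$ as

$$x=s\exp(d)(e+q),\qquad u=s\exp(-d)(e-q). \tag{5}$$

This point need not be nonnegative. Note that $q(d^*,\sqrt\varepsilon)=0$. We use the constants

$$\omega=\frac1{12K},\qquad h=\frac{\omega}{52K^2\sqrt n},\qquad G=\log(16K^3n^{3/2}),\qquad R=2G+2 .$$

Fix a center $c\in R^n$, and let $B(\varrho)=\{d:\|d-c\|_\infty\le\varrho\}$. For $d\in B(\varrho)$, let $w$ be obtained from $q=q(d,s)$ by setting to zero each component for which

$$q_i>0,\ d_i=c_i+\varrho\qquad\text{or}\qquad q_i<0,\ d_i=c_i-\varrho .$$

Then $\|w\|$ is the distance from $q$ to the normal cone of $B(\varrho)$ at $d$. We say that $(d,s)$ is *adapted* to $B(\varrho)$ if $\|w\|\le\omega$.

The following procedure maintains an adapted pair. It first enlarges the box and then lowers $s$. Its update is a projected form of the log-domain Newton update of Ref. 9.

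**Algorithm 4.1** (with input $c$)**:**

Step 0. Make the query $(c,0)$, and let $\lambda$ be the norm of the $q$-coordinate (3) of its answer in the scaling $c$. Put

$$s_0=\max\{\sqrt\varepsilon,\lambda\exp(R)\},\qquad s_1=\max\{\sqrt\varepsilon,\lambda\exp(-R)\}.$$

Set $d:=c$, $s:=s_0$, $\varrho:=0$, and $q:=q(d,s)$.

Step 1. While $\varrho<R$: put $\varrho:=\min\{R,\varrho+h\}$, replace $d$ by the projection of $d+q$ onto $B(\varrho)$, and put $q:=q(d,s)$.

Step 2. While $s>s_1$ and $\|q\|\le3K\sqrt n$: put $s:=\max\{s_1,(1-h)s\}$, replace $d$ by the projection of $d+q$ onto $B(R)$, and put $q:=q(d,s)$.

Step 3. If $s=\sqrt\varepsilon$ and $\|q\|\le\omega$, report success and return the point (5). Otherwise, return $d$.

**Lemma 4.1.** Let $(d,s)$ be adapted to $B(\varrho)$, and let $q=q(d,s)$ satisfy $\|q\|\le3K\sqrt n$. Let $\varrho\le\varrho'\le\varrho+h$ and $(1-h)s\le s'\le s$, and let $d'$ be the projection of $d+q$ onto $B(\varrho')$. Then $(d',s')$ is adapted to $B(\varrho')$, and $\|q(d',s')\|\le4K\sqrt n$.

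**Proof.** Put $\delta=d'-d$ and $q'=q(d',s')$. The vector $q-\delta$ lies in the normal cone of $B(\varrho')$ at $d'$. Each $\delta_i$ lies between $0$ and $q_i$, so $\|q-\delta\|\le\|q\|$. It therefore suffices to prove that

$$\|q'-(q-\delta)\|\le\omega. \tag{6}$$

For each $i$, either $w_i=q_i$, or $q_i$ points out of $B(\varrho)$ and then $|\delta_i|\le h$. Hence $\|\delta\|_\infty\le\omega$, and the vector $m=q\delta\ge0$ satisfies

$$\|m\|\le3hK\sqrt n+\omega^2 .$$

In the scaling $d'$, the point (5) has coordinates $(s\hat p,s\hat q)$, where

$$\hat p=\cosh\delta-q\sinh\delta,\qquad\hat q=q\cosh\delta-\sinh\delta .$$

Both $\cosh\delta_i-1$ and $q_i\sinh\delta_i$ lie in $[0,2m_i]$. The numbers $q_i(\cosh\delta_i-1)$ and $\sinh\delta_i-\delta_i$ have the same sign, and each has modulus at most $m_i$. Thus

$$\|\hat p-e\|\le2\|m\|,\qquad\|\hat q-(q-\delta)\|\le\|m\| .$$

Let $\gamma=s'/s$. Lemma 2.1(ii) gives

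$$\|\gamma q'-\hat q\|\le K\|\gamma e-\hat p\|\le K(h\sqrt n+2\|m\|).$$

Therefore

$$\gamma\|q'-(q-\delta)\|\le K(h\sqrt n+2\|m\|)+\|m\|+h\|q\|\le13hK^2\sqrt n+3K\omega^2=\omega/2 .$$

Since $\gamma\ge1/2$, this proves (6). $\square$

**Lemma 4.2.** Algorithm 4.1 makes at most $3R/h+4$ queries. At Step 3, the pair $(d,s)$ is adapted to $B(R)$ and $\|q\|\le4K\sqrt n$. Moreover, either $\|q\|>3K\sqrt n$ or $s=s_1$.

**Proof.** The count follows from $s_0/s_1\le\exp(2R)$.

Let the first answer have coordinates $(0,y)$ in the scaling $c$. In a scaling $d\in B(R)$, its coordinates are $-y\sinh(d-c)$ and $y\cosh(d-c)$. Each has norm at most $\lambda\exp(R)\le s_0$. Lemma 2.1(ii) now gives

$$\|q(d,s_0)\|\le1+K(\sqrt n+1)\le3K\sqrt n\qquad\text{for all }d\in B(R).$$

The initial pair is adapted to $B(0)$, since $w=0$ there. Hence Lemma 4.1 applies to every update in Step 1. It also applies to every update in Step 2, by the test made in that step. The last assertion is the stopping rule of Step 2. $\square$

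The next lemma holds however far $c$ is from $d^*$.

**Lemma 4.3.** Algorithm 4.1 either succeeds or returns a scaling $d$ with

$$\|d^*-d\|_\infty<\|d^*-c\|_\infty-1. \tag{7}$$

**Proof.** Consider the values at Step 3, and put

$$D=\|d^*-c\|_\infty,\qquad E=\exp(D-R),\qquad z=d^*-d,\qquad\gamma=\sqrt\varepsilon/s\le1 .$$

The point (5) satisfies

$$(x_i-x_i^*)(u_i-u_i^*)/s^2=1+\gamma^2-q_i^2+\gamma\exp(z_i)(q_i-1)+\gamma\exp(-z_i)(-q_i-1).$$

If $q_i>1/2$, adaptedness forces $d_i=c_i+R$, so that $\exp(z_i)\le E$. Hence $\exp(z_i)(q_i-1/2)\le Eq_i^+$ in every case. Likewise, $\exp(-z_i)(-q_i-1/2)\le E(-q_i)^+$. It follows that

$$(x_i-x_i^*)(u_i-u_i^*)/s^2\le(2+\gamma E|q_i|)-(q_i^2+\gamma\cosh z_i).$$

Since $\sum|q_i|\le4Kn$, Lemma 2.1(i) yields

$$\|q\|^2+\gamma\sum_i\cosh z_i\le2K^2n+4\gamma K^3nE. \tag{8}$$

We also compare $(x^*,u^*)$ with the first answer. In the scaling $c$, both coordinate vectors of $(x^*,u^*)$ have norm at most $\sqrt{n\varepsilon}\exp(D)$. By Lemma 2.1(ii), $\lambda\le2K\sqrt{n\varepsilon}\exp(D)$. Thus

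$$s_1/\sqrt\varepsilon\le\max\{1,2K\sqrt nE\}. \tag{9}$$

There are two cases. If $\|q\|>3K\sqrt n$, then (8) gives

$$\exp\|z\|_\infty\le8K^3nE\qquad\text{and}\qquad E>1/K .$$

Otherwise $s=s_1$, and (8) and (9) give

$$\exp\|z\|_\infty\le4K^2n/\gamma+8K^3nE\le16K^3n^{3/2}\max\{1,E\}.$$

In both cases,

$$\|z\|_\infty\le\max\{G,\ D-G-2\}. \tag{10}$$

If $D>G+1$, then (10) implies (7).

Suppose that $D\le G+1$. Then $E<1/(2K\sqrt n)$. This excludes the first case, and (9) gives $s=s_1=\sqrt\varepsilon$. By (10),

$$\|d-c\|_\infty\le G+D<R.$$

So $d$ is interior to $B(R)$, whence $q=w$ and $\|q\|\le\omega$. The algorithm succeeds. $\square$

A gain of one unit in (7) is small compared with $R_0$. With a suitable center, however, it rules out half of the remaining candidates for $d^*$. The following is a form of the balanced-point lemma of Ref. 10; we include a proof.

**Lemma 4.4.** Let $S\subset R^n$ be finite and nonempty, and let $c$ minimize $\sum_{a\in S}\|a-c\|_\infty$. Then, for every $d$, at most half of the points $a\in S$ satisfy $\|a-d\|_\infty<\|a-c\|_\infty$.

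**Proof.** By optimality, there are subgradients $g^a$ of the infinity norm at $a-c$ with $\sum_ag^a=0$. Put $\sigma=\operatorname{sign}(d-c)$. Since $\|g^a\|_1\le1$, we always have $\sigma^Tg^a\ge-1$.

Suppose that $a$ is strictly closer to $d$ than to $c$. Then $a\ne c$, so $\|g^a\|_1=1$. Moreover, $g^a_i\ne0$ only if $|a_i-c_i|=\|a-c\|_\infty$, and then $g^a_i$ has the sign of $a_i-c_i$. At such an index $|a_i-d_i|<|a_i-c_i|$, so $\sigma_i$ has the same sign. Thus $\sigma^Tg^a=1$. The assertion follows from $\sum_a\sigma^Tg^a=0$. $\square$

**Algorithm 4.2:**

Step 0. Put $S:=\{d^0+z:\ z\in Z^n,\ \|z\|_\infty\le R_0+1/2\}$.

Step 1. Choose $c$ as in Lemma 4.4, and run Algorithm 4.1 with input $c$. If it succeeds, return its point and stop.

Step 2. With the returned scaling $d$, put

$$S:=\{a\in S:\|a-d\|_\infty<\|a-c\|_\infty\},$$

and go to Step 1.

**Theorem 4.1.** Under Conditions 2.1 and 2.2, Algorithm 4.2 returns a pair with

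$$(x,u)>0,\qquad u=F(x),\qquad(\varepsilon/2)e\le xu\le\varepsilon e. \tag{11}$$

In particular, $x$ is an $\varepsilon$-solution. The number of queries is

$$O\Big[(n(1+\tau))^{3/2}\,\log(n(2+\tau))\,\log\log\frac{4n(1+\tau)}{\beta\varepsilon}\Big],$$

with an absolute implied constant.

**Proof.** On success, (5) is positive and $xu=\varepsilon(e-q^2)$ with $\|q\|\le1/12$. This gives (11).

By Lemma 3.2, the initial set $S$ contains a point $a$ with $\|a-d^*\|_\infty\le1/2$. In an unsuccessful round, (7) gives

$$\|a-d\|_\infty\le\|d^*-d\|_\infty+1/2<\|d^*-c\|_\infty-1/2\le\|a-c\|_\infty .$$

Thus $a$ is never removed. By Lemma 4.4, each unsuccessful round removes at least half of $S$. Initially $|S|\le(2R_0+2)^n$, so there are at most $1+n\log_2(2R_0+2)$ rounds. By Lemma 4.2, each round makes $O(K^3\sqrt nG)$ queries. $\square$

**Remark 4.1.** Apart from its queries, Algorithm 4.1 performs only componentwise operations and norm evaluations. The choice of $c$ in Algorithm 4.2 is a linear program of exponential size. Theorem 4.1 therefore bounds the information about $F$ that is needed, and it makes no claim of polynomial running time.

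The double logarithm cannot be removed from Theorem 4.1, even for $n=1$ and $\tau=0$.

**Proposition 4.1.** Suppose that $7^{k+1}<\log_2(1/\varepsilon)$. Then no deterministic algorithm with $k$ queries achieves (11) for all continuous increasing $F:R\to R$ with $F(1)=1$.

**Proof.** We answer the queries while leaving $F$ unspecified on an interval $(a,b)$, with $F(a)=\varepsilon/b$ and $F(b)=\varepsilon/a$. Initially $(a,b)=(\varepsilon,1)$, and $F(x)=x$ elsewhere.

Given a query, divide $[a,b]$ into seven intervals of equal logarithmic length. Associate with each of the five inner intervals $[a',b']$ the rectangle $[a',b']\times[\varepsilon/b',\varepsilon/a']$. The hypothesis ensures that $b'/a'>2$ in the first $k+1$ subdivisions.

If the line (4) meets the open positive quadrant, it has the form $x/A+u/B=1$ with $A,B>0$. Each of its positive points has $x\in[A/2,A]$ or $u\in[B/2,B]$. So it meets at most four of the five rectangles. Retain an interval whose rectangle is missed, prescribe the values at its ends as above, and interpolate $F$ linearly on the two discarded parts of $[a,b]$. The answer is then the same for every increasing completion of $F$.

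After $k$ queries, subdivide once more and retain an inner interval which does not contain the output $x$. If $0<x<a'$, then $xF(x)<\varepsilon a'/b'<\varepsilon/2$. If $x>b'$, then $xF(x)>\varepsilon$. $\square$

## 5. Lower Bound for Randomized Algorithms

In this section, $(p,q)$ denotes the coordinates (3) with $d=0$. Equation (4) then reads

$$p=b+Cq, \tag{12}$$

where $b=t/\cosh d$ and $C=\operatorname{diag}(\tanh d)$. We give the algorithm more power. An *extended query* is any pair $(b,C)$ with $C$ diagonal and $|C_{ii}|\le1$. Its answer is the point on the graph satisfying (12), together with all derivatives of $F$ there. For $C=-I$, this is an evaluation of $F$ and its derivatives at $x=b$.

Let $\varepsilon\le\exp(-48)$, and let $n$ be so large that $\eta:=6000/\sqrt n\le1/48$. We have not tried to optimize the constants. Put

$$L=\min\{\log(1/\varepsilon),1/\eta\},\quad T=\lfloor L/(16\eta)\rfloor,\quad a_t=(1-2\eta)^t/\eta,\quad\rho=\eta a_T/64 .$$

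Then $L\ge48$ and $2/\eta\le T\le1/(2\eta^2)<n/2$.

A *key* is a sequence $(j_t,\sigma_t)$, $0\le t\le T$, of distinct indices $j_t\in\{1,\dots,n\}$ and signs $\sigma_t=\pm1$. Our mapping passes a signal from $p_{j_{t-1}}$ to $q_{j_t}$ with a small loss. Feasibility means $p\ge|q|$, so at a feasible point with a small gap the signal must travel far along the chain. To prevent a query from skipping links, we subtract a threshold $r$ which grows with the other components of $p$, and we force the signal to be nonincreasing in $t$.

For $1\le t\le T$, $\xi\in R$, and $r\ge0$, define

$$g_t(\xi,r)=(1-r_t/a_{t-1})^+\min\{\xi^+,a_{t-1}\}-r_t,\qquad r_t=\max\{r,\eta a_{t-1}\}.$$

Let $\mathcal K_k=\{y\in R^k:y_1\ge\dots\ge y_k\ge0\}$. For $0\le k\le T$, a *state of length $k$* at $p$ is a solution $(r,y_0,y)$ of

$$y_0=a_0\min\{1,(2-r)^+\}, \tag{13}$$

$$y=\text{the projection of }\big(g_t(p_{j_{t-1}},r)\big)_{t=1}^k\text{ onto }\mathcal K_k, \tag{14}$$

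$$r=(\eta/15)\|w\|,\qquad w=p-(1-2\eta)^{-1}\sum_{t=1}^ky_te_{j_{t-1}}. \tag{15}$$

We put

$$N_k(p)=\sum_{t=0}^k\sigma_ty_te_{j_t}.$$

Only the pairs $(j_t,\sigma_t)$ with $t\le k$ enter this definition.

**Lemma 5.1.** The state exists and is unique, and

$$\|N_k(p)-N_k(p')\|^2\le(1-\eta/8)\|p-p'\|^2. \tag{16}$$

**Proof.** With $y$ given by (14), the right-hand side of the equation for $r$ in (15) is a continuous nonnegative function of $r$. It is bounded, since $\|y\|\le\|g^+\|\le\sqrt Ta_0$. Hence a state exists.

We prove (16) for any two states, which also gives uniqueness. Assume that $r\ge r'$, write $\xi_t=p_{j_{t-1}}$, and let $\Delta$ denote differences. Changing $\xi_t$ at the threshold $r$, and then changing the threshold, we obtain

$$\Delta g_t=(1-m_t)\Delta\xi_t+z_t .$$

Here $\ell_t\le m_t\le1$, where $\ell_t=\min\{1,r_t/a_{t-1}\}\ge\eta$. Also $|z_t|\le2|\Delta r|$, and $z_t=0$ unless $\eta a_{t-1}<r$. Therefore

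$$
\begin{aligned}
\Delta g_t^2+\tfrac12(\Delta\xi_t-\Delta g_t)^2
&=(1-2m_t+\tfrac32m_t^2)\Delta\xi_t^2+(2-3m_t)z_t\Delta\xi_t+\tfrac32z_t^2\\
&\le(1-m_t/2)\Delta\xi_t^2+2|z_t\Delta\xi_t|+\tfrac32z_t^2\\
&\le(1-\eta/4)\Delta\xi_t^2+6z_t^2/\ell_t .
\end{aligned}
$$

Since the $a_t$ decrease geometrically,

$$\sum_{t:\ \eta a_{t-1}<r}1/\ell_t\le\sum_{t:\ \eta a_{t-1}<r}(1+a_{t-1}/r)\le T+1/(2\eta^2)\le1/\eta^2 .$$

A projection onto a closed convex set satisfies $\|\Delta y\|^2\le\|\Delta g\|^2-\|\Delta g-\Delta y\|^2$. Also $|\Delta y_0|\le|\Delta r|/\eta$. Combining these estimates gives

$$\|\Delta N_k\|^2\le(1-\eta/4)\|\Delta\xi\|^2-\tfrac12\|\Delta\xi-\Delta g\|^2-\|\Delta g-\Delta y\|^2+25\Delta r^2/\eta^2. \tag{17}$$

To bound $\Delta r$, note that the components of $\Delta w$ indexed by $j_0,\dots,j_{k-1}$ form the vector

$$(1-2\eta)^{-1}[(\Delta\xi-\Delta g)+(\Delta g-\Delta y)-2\eta\Delta\xi].$$

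The other components agree with those of $\Delta p$. Since $3(1-2\eta)^{-2}\le4$ and $4\eta^2\le\eta/4$, we have $\|\Delta w\|^2\le4V$, where

$$V=(\|\Delta p\|^2-\|\Delta\xi\|^2)+\|\Delta\xi-\Delta g\|^2+\|\Delta g-\Delta y\|^2+(\eta/4)\|\Delta\xi\|^2 .$$

By (15), $25\Delta r^2/\eta^2\le\|\Delta w\|^2/9\le V/2$. Substitution in (17) gives

$$\|\Delta N_k\|^2\le(1-\eta/8)\|\Delta\xi\|^2+\tfrac12(\|\Delta p\|^2-\|\Delta\xi\|^2),$$

and (16) follows. $\square$

Let $M_k$ be the convolution of $N_k$ with a fixed $C^\infty$ probability density supported in the ball of radius $\rho/2$. Then $M_k$ also satisfies (16). Hence $p\mapsto p+M_k(p)$ is a diffeomorphism of $R^n$, and

$$F_k(p+M_k(p))=p-M_k(p)$$

defines a $C^\infty$ mapping whose graph is $q=M_k(p)$. It is strongly monotone and Lipschitz continuous, because

$$\Delta x^T\Delta u=\|\Delta p\|^2-\|\Delta q\|^2\ge(\eta/32)\max\{\|\Delta x\|^2,\|\Delta u\|^2\}.$$

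Every extended query has a unique answer, by the contraction principle.

If $\|p-e\|\le\rho$, then $y_0=0$, $y=0$, $r=400\|p\|/\sqrt n$ is the state, since $r\ge2$ and all $g_t$ are negative. Thus $F_k(e)=e$, and $(e,e)$ satisfies Condition 2.2 for every $\beta$. Our hard instance is $F_T$.

The *depth* of $p$ is the least $k\ge0$ such that the state at $p'$ has $y_t=0$ for all $t>k$, whenever $\|p'-p\|\le\rho$. States of length $T$ are meant unless another mapping is named. The depth of a point on the graph is that of its $p$-coordinate.

A state with $y_t=0$ for all $t>k$ is also a state of length $k$. Consequently, if $p$ has depth at most $k$, then $M_T=M_k$ near $p$. This gives the following *locality property*: if a query to $F_T$ has an answer of depth at most $k$, then the same query to $F_k$ has the same answer, including the derivatives, and the same depth.

**Lemma 5.2.** Every $\varepsilon$-solution for $F_T$ has depth greater than $T/2$.

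**Proof.** At $p^*=\sum_{t=0}^Ta_te_{j_t}$, direct substitution shows that the state is $y_t=a_t$, $r=\eta a_T/15$. Thus $q^*=N_T(p^*)$ satisfies $|q^*|=p^*$. The vectors $p^*+q^*$ and $p^*-q^*$ are therefore nonnegative and complementary.

Let $(p,q)$ be the coordinates of an $\varepsilon$-solution $(x,u)$, and put $E=\|q-q^*\|$. Then

$$\|p-p^*\|^2-E^2=(x-p^*-q^*)^T(u-p^*+q^*)\le x^Tu\le n\exp(-L). \tag{18}$$

Suppose that the depth is at most $T/2$. Then $q_{j_t}=0$ for at least $T/2\ge1/\eta$ values of $t$. Hence $E^2\ge a_T^2/\eta$, and in particular $\rho\le\eta E/64$. Since $\|q-N_T(p)\|\le\rho$, inequality (16) gives

$$\|p-p^*\|^2\ge(1+\eta/8)(E-\rho)^2\ge(1+\eta/16)E^2 .$$

Using (18) and $1-2\eta\ge\exp(-4\eta)$, we obtain

$$n\exp(-L)\ge a_T^2/16\ge n\exp(-L/2)/(16\cdot6000^2).$$

This is false for $L\ge48$. $\square$

We next show that a query seldom gains much depth. For a query $(b,C)$ and $1\le s<T$, put

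$$\Phi_s=\{1,\dots,n\}\setminus\{j_0,\dots,j_{s-1}\},\qquad\theta_s=100\|b_{\Phi_s}\|/|\Phi_s|^{1/2}.$$

We say that $s$ *blocks* the query if

$$C_{j_sj_s}\sigma_s\le0,\qquad\sum_{t=s}^m|b_{j_t}|\le(m-s+1)\theta_s\quad\text{for }s\le m\le T. \tag{19}$$

**Lemma 5.3.** If $s$ blocks a query, then its answer for $F_T$ has depth at most $s$.

**Proof.** Let $p$ be the answer for $F_s$. Then $p_i=b_i$ for $i\in\Phi_s\setminus\{j_s\}$. The sign condition in (19) gives $p_{j_s}\le b_{j_s}$.

Fix $p'$ with $\|p'-p\|\le\rho$, and let $(r,y_0,y)$ be the state of length $s$ at $p'$. We have $|\Phi_s|\ge n/2$ and $b_{j_s}^2\le\theta_s^2\le\|b_{\Phi_s}\|^2/2$. Hence

$$\|b_{\Phi_s\setminus\{j_s\}}\|\ge\theta_s\sqrt n/200.$$

Since $\eta/15=400/\sqrt n\le 1$, equation (15) gives $r\ge2\theta_s-\rho$. It follows that

$$r_t\ge(r+\eta a_{t-1})/2\ge\theta_s+\rho .$$

For $t>s$, we therefore have

$$g_t(p'_{j_{t-1}},r)\le(p'_{j_{t-1}})^+-r_t\le|b_{j_{t-1}}|-\theta_s .$$

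By (19), all the sums $\sum_{t=s+1}^mg_t$ are nonpositive. Summation by parts then gives $\sum_{t>s}g_ty'_t\le0$ for every $y'\in\mathcal K_T$. Add this to the variational inequality

$$\sum_{t=1}^s(g_t-y_t)(y'_t-y_t)\le0,$$

which holds by (14). The sum shows that $(y,0)$ is the projection of $(g_1,\dots,g_T)$ onto $\mathcal K_T$.

So the state of length $T$ at $p'$ is the state of length $s$, extended by zeros. As this holds for every such $p'$, the point $p$ has depth at most $s$, and $M_T(p)=M_s(p)$. Thus $p$ is also the answer for $F_T$. $\square$

The proof of the next lemma combines a cyclic-shift argument, as in Ref. 19, with a truncation argument for the Hsu–Robbins theorem (see Ref. 20). It also uses Theorem 4 of Hoeffding (Ref. 21): the expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.

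**Lemma 5.4.** Let $X_1,\dots,X_M$ be sampled without replacement from a finite population of nonnegative numbers with mean square $v\le1/80$. Let $\zeta$ be the first $h$ with $X_1+\dots+X_h>h$, and put $\zeta=0$ if there is none. Then $\mathbb E\zeta\le50v$.

**Proof.** Write $S_h=X_1+\dots+X_h$. At most one cyclic shift of $(X_1,\dots,X_h)$ has its first passage at time $h$. Indeed, two such shifts would split the cycle into two arcs, each with sum at most its length, although $S_h>h$. By exchangeability, $h\,\mathbb P(\zeta=h)\le\mathbb P(S_h>h)$.

Let $Y_i=X_i\mathbf 1\{X_i\le h\}$. Then $\mathbb EY_1\le\sqrt v\le1/2$. By Hoeffding's theorem,

$$\mathbb E\Big(\sum_{i\le h}(Y_i-\mathbb EY_1)\Big)^4\le2h\,\mathbb EY_1^4+3h^2v^2 .$$

Markov's inequality now gives

$$\mathbb P(S_h>h)\le h\,\mathbb P(X_1>h)+32h^{-3}\,\mathbb E[X_1^4\mathbf 1\{X_1\le h\}]+48v^2h^{-2}.$$

For $x>0$, we have $\sum_{h<x}h\le x^2$ and $\sum_{h\ge x}h^{-3}\le3/(2x^2)$. Summing over $h$ gives

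$$\mathbb E\zeta\le v+48v+80v^2\le50v. \qquad\square$$

From now on, the key is uniformly random.

**Lemma 5.5.** Let a query be a function of the pairs $(j_t,\sigma_t)$ with $t\le k$. Then its answer for $F_T$ has depth at most $k+H$, where $H\ge1$ is a random variable with

$$\mathbb E(H-10)^+\le0.07.$$

**Proof.** We search for a blocking index, making the first attempt at $s=k+1$. An attempt at $s\ge T$ succeeds by convention. An attempt at $s<T$ has three possible outcomes.

1. If the sign condition in (19) fails, the next attempt is at $s+1$.
2. Otherwise, if the sum condition first fails at $m$, the next attempt is at $m+1$.
3. Otherwise, the attempt succeeds.

Let $k+H$ be the index of the successful attempt. Lemma 5.3 gives the bound on the depth.

Whether an attempt is made at $s$ depends only on the pairs with $t<s$. Given those pairs, $\sigma_s$ is a fair sign, and $j_s,\dots,j_T$ are sampled without replacement from $\Phi_s$, independently of $\sigma_s$. Outcome 1 thus has conditional probability at most $1/2$.

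If $\theta_s=0$, outcome 2 cannot occur. Otherwise, the numbers $|b_i|/\theta_s$, $i\in\Phi_s$, have mean square $10^{-4}$. By Lemma 5.4, the conditional expected advance through outcome 2 is at most $0.005$. In particular, every attempt fails with conditional probability less than $2/3$, and the expected number of attempts is at most $3$.

Write $H=1+A+Z$, where $A$ and $Z$ are the total advances through outcomes 1 and 2. Then

$$\mathbb E(H-10)^+\le\mathbb E(A-9)^++\mathbb EZ\le\sum_{i\ge10}(2/3)^i+0.015\le0.07. \qquad\square$$

**Theorem 5.1.** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\varepsilon\le\exp(-48)$. For every randomized algorithm making at most

$$c_0\min\{n,\sqrt n\log(1/\varepsilon)\}$$

extended queries, there is a strongly monotone, Lipschitz continuous, $C^\infty$ mapping $F$ with $F(e)=e$ on which the algorithm returns an $\varepsilon$-solution with probability at most $1/6$.

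**Proof.** By averaging, it suffices to bound the success probability of a deterministic algorithm on $F_T$ for a uniformly random key. We add a last query which evaluates $F_T$ at the output. Define $k_0=0$ and

$$k_i=\max\{k_{i-1}+1,\ \text{depth of the }i\text{th answer}\}.$$

By Lemma 5.2, success implies that some $k_i$ exceeds $T/2$.

The event that this sequence visits a value $k$ depends on the whole key, so we do not condition on it. Instead, for each $0\le k\le T/2$ we define a query $\pi_k$ as follows. Run the algorithm on $F_k$, and form the sequence $(k_i)$ for that run. If the sequence takes the value $k$ and the algorithm then makes another query, let $\pi_k$ be that query. Otherwise, let $\pi_k=(0,0)$. The query $\pi_k$ depends only on the pairs with $t\le k$. Let $H_k$ be the variable which Lemma 5.5 associates with it.

Suppose that $k_i=k\le T/2$ in the run on $F_T$. Then the first $i$ answers have depth at most $k$. By the locality property and induction, the runs on $F_T$ and $F_k$ agree up to this point, and so do their depths. The next query is therefore $\pi_k$, and $k_{i+1}\le k+H_k$.

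In a successful run, let $I$ be the first index with $k_I>T/2$. The values $k_0,\dots,k_{I-1}$ are distinct, so

$$T/2<10I+W,\qquad W=\sum_{0\le k\le T/2}(H_k-10)^+ .$$

By Lemma 5.5 and Markov's inequality,

$$\mathbb P(W\ge T/4)\le0.07\,(T/2+1)(4/T)\le1/6 .$$

If $W<T/4$, then $I>T/40$. Hence an algorithm with at most $T/40-1$ queries of its own succeeds with probability at most $1/6$. Finally, for large $n$, the number $T/40-1$ is at least a positive absolute constant times $\min\{n,\sqrt n\log(1/\varepsilon)\}$. $\square$

**Corollary 5.1.** Fix $\tau\ge0$ and $\beta\in(0,1]$. Let $n\ge n_0$ and $48\le\log(1/\varepsilon)\le\sqrt n$. Under Conditions 2.1 and 2.2, the number of queries needed in the worst case to find an $\varepsilon$-solution is

$$\Theta[\sqrt n\log(1/\varepsilon)].$$

This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.

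**Proof.** Combine Theorems 3.1 and 5.1. $\square$

**Remark 5.1.** Several gaps remain. For fixed $\tau$ and $\beta$ and for $\log(1/\varepsilon)>\sqrt n$, our bounds place the number of queries between $\Omega(n)$ and $O[n^{3/2}\log n\log\log(1/\varepsilon)]$. Proposition 4.1 concerns the nearly central output (11), and we have not shown that the double logarithm is needed for an arbitrary $\varepsilon$-solution. The lower bound says nothing about the dependence on $\tau$. Finally, we do not know whether the query bound of Theorem 4.1 can be attained with polynomial work between the queries.

## References

1. Zhao, Y.B., and Han, J.Y., *Two Interior-Point Methods for Nonlinear $P_*(\tau)$-Complementarity Problems*, Journal of Optimization Theory and Applications, Vol. 102, pp. 659–679, 1999.

2. Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science, Springer Verlag, Berlin, Vol. 538, 1991.

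3. Jansen, B., Roos, C., Terlaky, T., and Yoshise, A., *Polynomiality of Primal-Dual Affine Scaling Algorithms for Nonlinear Complementarity Problems*, Mathematical Programming, Vol. 78, pp. 315–345, 1997.

4. Peng, J., Roos, C., Terlaky, T., and Yoshise, A., *Self-Regular Proximities and New Search Directions for Nonlinear $P_*(\kappa)$ Complementarity Problems*, Preprint, 2001.

5. Lešaja, G., *Long-Step Homogeneous Interior-Point Algorithm for the $P_*$-Nonlinear Complementarity Problems*, Yugoslav Journal of Operations Research, Vol. 12, pp. 17–48, 2002.

6. Pereira, G.B., and Goulart, P.J., *A Unified View of Operator Splitting and Interior-Point Methods*, arXiv:2611.31084, 2026.

7. Sun, J., and Zhao, G., *Global Linear and Local Quadratic Convergence of a Long-Step Adaptive-Mode Interior Point Method for Some Monotone Variational Inequality Problems*, SIAM Journal on Optimization, Vol. 8, pp. 123–139, 1998.

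8. Allamigeon, X., Benchimol, P., Gaubert, S., and Joswig, M., *Log-Barrier Interior Point Methods Are Not Strongly Polynomial*, SIAM Journal on Applied Algebra and Geometry, Vol. 2, pp. 140–178, 2018.

9. Permenter, F., *Log-Domain Interior-Point Methods for Convex Quadratic Programming*, Optimization Letters, Vol. 17, pp. 1613–1631, 2023.

10. Chen, X., Li, Y., and Yannakakis, M., *Computing a Fixed Point of Contraction Maps in Polynomial Queries*, Proceedings of the 56th ACM Symposium on Theory of Computing, 2024.

11. Todd, M.J., and Ye, Y., *A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms*, Annals of Operations Research, Vol. 62, pp. 233–252, 1996.

12. Deza, A., Nematollahi, E., and Terlaky, T., *How Good Are Interior Point Methods? Klee–Minty Cubes Tighten Iteration-Complexity Bounds*, Mathematical Programming, Vol. 113, pp. 1–14, 2008.

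13. Woodworth, B., and Srebro, N., *Tight Complexity Bounds for Optimizing Composite Objectives*, Advances in Neural Information Processing Systems, Vol. 29, 2016.

14. Adil, D., Bullins, B., Jambulapati, A., and Sidford, A., *Convex Optimization with $p$-Norm Oracles*, arXiv:2410.24158, 2024.

15. Vladu, A., *Breaking the Barrier of Self-Concordant Barriers: Faster Interior Point Methods for M-Matrices*, arXiv:2504.20619, 2025.

16. Nemirovsky, A.S., and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

17. Minty, G.J., *Monotone (Nonlinear) Operators in Hilbert Space*, Duke Mathematical Journal, Vol. 29, pp. 341–346, 1962.

18. Jansen, B., Roos, C., Terlaky, T., and Vial, J.P., *Primal-Dual Target-Following Algorithms for Linear Programming*, Annals of Operations Research, Vol. 62, pp. 197–231, 1996.

19. Spitzer, F., *A Combinatorial Lemma and Its Application to Probability Theory*, Transactions of the American Mathematical Society, Vol. 82, pp. 323–339, 1956.

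20. Erdős, P., *On a Theorem of Hsu and Robbins*, Annals of Mathematical Statistics, Vol. 20, pp. 286–291, 1949.

21. Hoeffding, W., *Probability Inequalities for Sums of Bounded Random Variables*, Journal of the American Statistical Association, Vol. 58, pp. 13–30, 1963.
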